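\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\Mhat}{\widehat{M}}
\newcommand{\Msl}{\widehat{M}_{\textsc{SliceIt}}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\Tmix}{\mathsf{T_{mix}}}
\newcommand{\ded}{\mathsf{d_{edit}}}
\newcommand{\Pmix}{\mathcal{P}_{\mathsf{mix}}}

\begin{document}

\begin{center}
{\bf\LARGE Winging It with Typos: Robust and Private\\[2mm] Estimation of Missing Mass in a Markovian Sequence}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask whether temporal dependence makes the missing mass harder to estimate from a sequence that contains errors. For a Markov chain with mixing time $\Tmix$, the existing leave-a-window-out estimators are accurate on a clean trajectory of length $n$, but order $n/\Tmix$ typos can destroy them. We show that this fragility is avoidable. We construct an estimator, \emph{Sliced Good--Turing} (\textsc{SliceIt}), that moves by at most $10/n$ under any substitution, insertion or deletion. It has no tuning parameter and can be approximated in near-linear time. After $m$ adversarial edits, its mean squared error is $O(\Tmix/n+m^2/n^2)$ on any finite state space, and this is minimax-optimal up to a constant. Adding noise gives the optimal rate $\Tmix/n+1/(n\varepsilon)^2$ under $\varepsilon$-differential privacy. Corruption and privacy therefore cost no more than they do for independent data. The construction combines an identity for integer compositions with the exchangeability of a chain's excursions. The Markov property cannot be replaced by mixing: already for second-order chains, both costs are larger by a factor of at least order $\Tmix^2$, until they reach a constant.
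\end{abstract}

\section{Introduction}

The \emph{missing mass} of a sample is the total probability of the symbols that do not occur in it. It tells a geneticist how much further sequencing is likely to reveal, and it tells a language modeler how much probability to reserve for new words. For $n$ independent observations, the standard estimate is the fraction of observations whose symbol occurs only once \citep{good}. This Good--Turing estimator is \emph{accurate}, with mean squared error of order $1/n$. It is also \emph{stable}, since altering one observation moves it by at most $2/n$. Stability is the reason that it concentrates \citep{ms}, that it tolerates errors in the data, and that it can be released privately with little noise.

Text and genomic data are dependent, and they also contain errors. \citet{pmt} restored accuracy for Markov chains with their windowed Good--Turing estimator, \textsc{WingIt}. Stability was lost along the way. Their Lemma~2 and Remark~2 show that one observation can move \textsc{WingIt} by order $\tau/n$, where the window size $\tau$ is at least the mixing time $\Tmix$. This may seem inevitable, since a trajectory is worth only about $n/\Tmix$ independent samples and one typo might spoil one of them. We ask whether that is so: \emph{must dependence amplify the effect of errors on an estimate of the missing mass?}

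Formally, let $X^n=(X_1,\ldots,X_n)$ be a stationary ergodic Markov chain with law $\PP$, transition matrix $P$ and stationary distribution $\pi$. Its state space $\mathcal{X}$ is finite, unknown and arbitrarily large. The estimand is the stationary missing mass
\begin{align}
M_\pi(X^n):=\sum_{x\in\mathcal{X}}\pi_x\cdot\ind{x\notin\{X_1,\ldots,X_n\}}.
\end{align}
An adversary inspects $X^n$ and makes at most $m$ substitutions, insertions or deletions, possibly using symbols outside $\mathcal{X}$. We see only the edited sequence $z$, and we want the missing mass of the clean one. With $\ded$ denoting edit distance, the risk of an estimator $\Mhat$ is
\begin{align}\label{eq:risk}
\MSE_m(\Mhat;\PP):=\EE\Big[\sup_{z:\,\ded(z,X^n)\le m}|\Mhat(z)-M_\pi(X^n)|^2\Big].
\end{align}
If the estimator is randomized, its squared error is averaged over its coins inside the supremum. Setting $m=0$ gives the usual mean squared error.

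We also consider privacy. A randomized estimator is \emph{$\varepsilon$-private} if substituting one symbol of a length-$n$ input changes the probability of any output event by a factor of at most $e^\varepsilon$ \citep{dmns}. Throughout, dependence is measured by
\[
\Tmix:=\min\Big\{t\ge1:\max_x\|P^t(x,\cdot)-\pi\|_{\mathsf{TV}}\le 1/4\Big\}.
\]

\subsection{Related work}

For clean Markovian data, \citet{ctr} proved a lower bound of order $\Tmix/n$ using sticky chains, and \citet{pmt} matched it up to a logarithm for all chains. \citet{nmp25} extended the analysis of \textsc{WingIt} to $\alpha$-mixing processes. The sharpest results are due to \citet{skorski}. He removed the logarithm with a block estimator that is given a bound on $\Tmix$, and he proved that $M_\pi(X^n)$ has variance $O(\Tmix/n)$. We use his variance bound. These papers do not consider edits or privacy, and Section~\ref{sec:revisit} shows that their window-based estimators break down after order $n/\Tmix$ edits.

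\citet{nmp26} give a windowed estimator with $O(1/n)$ bounded differences for the \emph{surprise probability}, the chance that $X_{n+1}$ is new. That functional counts a burst of visits to a new state once. The stationary missing mass weights the burst by its size, and this weighting is what makes stability difficult.

Errors have been studied in related large-alphabet problems, with independent samples passed through a specified random channel \citep{fsm,cmn}. For independent samples, \citet{aksz} obtained private estimators of support coverage and support size by bounding sensitivity. \citet{ggu} study private learning of a transition matrix. We know of no earlier work on adversarially robust or private estimation of the missing mass under dependence.

Several of our tools are classical. Blocks of geometric length appear in the stationary bootstrap \citep{pr}, and the exchangeability of excursions underlies the theorem of \citet{df}. Our score is suggested by R\'enyi's representation of exponential order statistics \citep{renyi}. We combine scales by a Lipschitz variant of the interval rules of \citet{lepski} and \citet{gn}. The link between couplings and private lower bounds follows \citet{asz}.

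\subsection{Contributions and organization}

Our results are as follows.
\begin{itemize}
\item In Section~\ref{sec:method}, we construct \textsc{SliceIt}. Its main ingredient is a Lipschitz statistic that has \emph{exactly} the same mean as a randomly windowed \textsc{WingIt} under every Markov chain (Proposition~\ref{prop:mean}).
\item Theorem~\ref{thm:stable} shows that one edit moves \textsc{SliceIt} by at most $10/n$. Theorem~\ref{thm:risk} bounds its risk by a constant times $\Tmix/n+m^2/n^2$, without knowledge of $\Tmix$ or $m$.
\item Theorem~\ref{thm:minimax} determines the minimax risk under edits and under privacy, up to constants, for all values of the parameters.
\item In Section~\ref{sec:second}, we show that these guarantees are impossible for second-order chains. Any estimator that is accurate on such chains must have sensitivity at least of order $\Tmix/n$.
\end{itemize}

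\paragraph{Notation:} We write $[n]=\{1,\ldots,n\}$ and $a\wedge b=\min\{a,b\}$. A sequence $z$ has length $|z|$ and contains $N_x(z)$ copies of the symbol $x$. A \emph{composition} of $N$ into $K$ parts is an ordered $K$-tuple of positive integers with sum $N$. The letters $c,C$ denote positive absolute constants that may change between appearances, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants.

\section{From clean to corrupted data: Revisiting \textsc{WingIt}}\label{sec:revisit}

The estimator of \citet{pmt} is
\[
\Mhat_{\textsc{WingIt}}(\tau)=\frac1n\sum_{i=1}^n\ind{X_j\ne X_i\text{ whenever }|j-i|\ge\tau}.
\]
A rare state tends to be visited in bursts. Roughly speaking, \textsc{WingIt} credits a state with all of its visits if they form one burst, and with nothing otherwise. One stray copy of the state can therefore cancel an entire burst.

To see how much harm this can do, consider the sticky chain
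\begin{align}\label{eq:sticky}
P(x,y)=(1-p)\ind{x=y}+p\,\pi_y,
\end{align}
with $\pi$ uniform on $2n$ states. Here $\Tmix\asymp1/p$, and $M_\pi(X^n)\ge1/2$ always. The number $V$ of distinct observed symbols has mean at most $1+np$. Now write a list of these symbols before the trajectory and again after it. This takes $2V$ insertions, and it gives every symbol two occurrences more than $n$ positions apart. So \textsc{WingIt} returns $0$ for every $\tau\le n/2$. The block estimator of \citet{skorski} returns $0$ for the same reason. Editing a fraction of order $1/\Tmix$ of the data has caused a constant error.

\section{Methodology: The Sliced Good--Turing estimator}\label{sec:method}

The example shows what is required. A state with one long burst must get credit for that burst. By stability, it must keep most of the credit when a stray copy is added. Yet states with several bursts should contribute nothing on average. We meet these demands by giving some states \emph{negative} credit.

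\subsection{A first step: A stable score for bursts}

For motivation, suppose that the burst sizes of a state are i.i.d.\ exponential variables with unknown mean. Sort them as $G_{(1)}\ge G_{(2)}\ge\cdots$ and pad with zeros. If there are at least two bursts, then $G_{(1)}-G_{(2)}$ and $2(G_{(2)}-G_{(3)})$ have the same mean \citep{renyi}. So the Lipschitz function $G_{(1)}-3G_{(2)}+2G_{(3)}$ has mean zero when there are several bursts, and it equals the burst size when there is only one.

Real burst sizes are integers, and ties need an exact correction. For integers $k\ge k'\ge0$, let
\[
h(k,k'):=\begin{cases}
1&\text{if }k=1,\\
-1&\text{if }k\ge2\text{ and }k'=1,\\
-2/(k-1)&\text{if }k'=2,\\
0&\text{otherwise.}
\end{cases}
\]
Given a finite vector $g$ of nonnegative integers, slice it at each level $u=0,1,\ldots$ and define
\begin{align}\label{eq:score}
K_u(g):=\#\{i:g_i>u\},\qquad \phi(g):=\sum_{u\ge0}h\big(K_u(g),K_{u+1}(g)\big).
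\end{align}
The score $\phi$ ignores zero entries and the order of the entries. Only levels $u<\max_i g_i$ contribute, and $|h|\le2$, so $|\phi(g)|\le2\|g\|_1$.

\begin{lemma}\label{lem:score}
(a) For all $g,g'$, we have $|\phi(g)-\phi(g')|\le3\|g-g'\|_1$.

\noindent(b) We have $\phi(N)=N$. For $2\le K\le N$, the sum of $\phi$ over all compositions of $N$ into $K$ parts is zero.
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}. As an example, the compositions $(5,1)$, $(4,2)$, $(3,3)$, $(2,4)$, $(1,5)$ have scores $3,-1,-4,-1,3$. Adding a stray copy to a burst of size $5$ lowers its score only from $5$ to $3$.

\subsection{\textsc{SliceIt}: Cutting at random and combining scales}

We define bursts by cutting the sequence at random. Fix $\rho\in(0,1]$ and a sequence $z$. Cut each gap between adjacent positions independently with probability $\rho$, and call the resulting intervals \emph{pieces}. Let $G_x$ be the vector that lists the number of copies of $x$ in each piece. Set
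\begin{align}\label{eq:F}
F_\rho(z):=\EE_{\mathsf{cuts}}\sum_x\phi(G_x),\qquad
W_\rho(z):=\EE_{\mathsf{cuts}}\sum_xN_x(z)\,\ind{x\text{ occurs in exactly one piece}}.
\end{align}
The ratio $W_\rho(z)/|z|$ is a version of \textsc{WingIt} in which the window around a position is its piece. When $\rho=1$, both statistics count the symbols that occur once. For other $\rho$ they can differ greatly on a given sequence, but their means agree.

\begin{proposition}\label{prop:mean}
For every time-homogeneous Markov chain on a finite state space, every initial distribution, every $n$ and every $\rho\in(0,1]$, we have $\EE F_\rho(X^n)=\EE W_\rho(X^n)$.
\end{proposition}

We will see that a good cutting rate is $\rho\asymp(n\Tmix)^{-1/2}$. Selecting one rate from the data could destroy stability, since one edit might change the selection. We use successive projections instead. For $j\ge0$, let
\[
F^{(j)}:=F_{2^{-j}}(z),\qquad I_j:=\big[F^{(j)}-2^{j+2},\,F^{(j)}+2^{j+2}\big].
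\]
Put $S_0:=F^{(0)}$, and for $j\ge1$ let $S_j$ be the point of $I_j$ nearest to $S_{j-1}$. Since $S_j$ lies between $S_{j-1}$ and $F^{(j)}$, and $|F^{(j)}|\le2|z|$, we have $|S_j|\le2|z|$. Hence $S_j=S_{j-1}$ once $2^j\ge|z|$. Call the final value $S(z)$, and define
\begin{align}\label{eq:sliceit}
\Msl(z):=\frac{\operatorname{median}\{0,\,S(z),\,|z|\}}{|z|},
\end{align}
with the value $0$ on the empty sequence. A projection onto an interval is a median of three numbers, and the median is $1$-Lipschitz in the maximum norm. By induction, this gives a fact that we use twice:
\begin{align}\label{eq:nonexp}
\text{each }S_j\text{ is a $1$-Lipschitz function of }(F^{(0)},\ldots,F^{(j)})\text{ in the maximum norm.}
\end{align}

\subsection{Near-linear time implementation of \textsc{SliceIt}}\label{sec:fast}

Let $|z|=n\ge2$. By Eqs.~\eqref{eq:score} and~\eqref{eq:F}, the statistic $F_\rho(z)$ is a sum of $n$ expectations, one for each pair $(x,u)$ with $0\le u<N_x(z)$. Algorithm~\ref{alg} samples each of them with fresh cuts, revealing only the pieces that can matter.

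\begin{algorithm}[ht]
\caption{An unbiased estimate of $F_\rho(z)$.}\label{alg}
\begin{algorithmic}[1]
\STATE Store the sorted positions $t_{x,1}<t_{x,2}<\cdots$ of each symbol $x$, and set $\widetilde F\gets0$
\FOR{each symbol $x$ in $z$ and each $u=0,\ldots,N_x(z)-1$}
\STATE $b\gets0$, and $g\gets$ the empty list
\FOR{$t=t_{x,u+1},\,t_{x,2(u+1)},\,t_{x,3(u+1)},\ldots$}
\IF{$t>b$}
\STATE Draw $A,B$ independently, with $\Pr\{A\ge r\}=\Pr\{B\ge r\}=(1-\rho)^r$ for $r=0,1,\ldots$
\STATE $a\gets\max\{b+1,\,t-A\}$, and then $b\gets\min\{n,\,t+B\}$
\STATE Append to $g$ the number of copies of $x$ in positions $a,\ldots,b$
\ENDIF
\ENDFOR
\STATE $\widetilde F\gets\widetilde F+h(K_u(g),K_{u+1}(g))$
\ENDFOR
\RETURN $\widetilde F$
\end{algorithmic}
\end{algorithm}

\paragraph{Correctness:} The inner loop reveals, from left to right and with the correct joint law, the pieces containing every $(u+1)$-th copy of $x$. Any piece with more than $u$ copies is among them. So $\widetilde F$ is unbiased, and as a sum of $n$ independent terms bounded by $2$, it has variance at most $4n$. Let $J=\lceil\log_2n\rceil$, and average $J+1$ runs at each scale $j=0,\ldots,J$. The expected squared errors then sum to at most $4n$. By~\eqref{eq:nonexp}, the resulting estimate differs from $\Msl(z)$ by at most $4/n$ in mean square, on every input.

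\paragraph{Running time:} We charge unit cost for arithmetic and for a geometric draw, and use binary search in Step~8. The pair $(x,u)$ then costs $O(N_x(z)\log n/(u+1))$. One run takes time $O(n\log^2n)$, and the whole computation takes time $O(n\log^4n)$.

\section{Theoretical results on robust and private estimation}\label{sec:theory}

\subsection{Stability and risk of the \textsc{SliceIt} estimator}

Our first result is deterministic.

\begin{theorem}\label{thm:stable}
For every nonempty sequence $z$ and every sequence $z'$,
\[
|\Msl(z)-\Msl(z')|\le\frac{10\,\ded(z,z')}{|z|}.
\]
\end{theorem}

The second shows that this stability costs nothing in the rate of estimation.

\begin{theorem}\label{thm:risk}
For every stationary ergodic Markov chain on a finite state space, every $n\ge1$ and every $m\ge0$,
\begin{align}\label{eq:main}
\MSE_m(\Msl;\PP)\le C\Big(\frac{\Tmix}{n}+\frac{m^2}{n^2}\Big)\wedge1.
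\end{align}
\end{theorem}

We make three comments. First, at $m=0$ this is the rate of \citet{skorski}, now obtained without a supplied bound on $\Tmix$. The rate is unchanged by as many as $\sqrt{n\Tmix}$ edits, and the risk vanishes whenever $\Tmix$ and $m$ are both $o(n)$. For comparison, the results of \citet{pmt} bound the risk of \textsc{WingIt} under $m$ substitutions by a constant times $\tau/n+m^2\tau^2/n^2$, where $\tau\asymp\Tmix\log(1+n/\Tmix)$. If $\Tmix\asymp\sqrt n$, for instance, then \textsc{WingIt} can fail after order $\sqrt n$ edits, whereas \textsc{SliceIt} tolerates any $o(n)$.

Second, the estimator is more stable than the estimand. For a sticky chain with about $n/\Tmix$ equally likely states, inserting one unseen state changes $M_\pi$ by about $\Tmix/n$. Theorem~\ref{thm:stable} says that \textsc{SliceIt} barely reacts. It can afford this because the chain itself rarely pays such a short visit to a sticky state.

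Third, the bound~\eqref{eq:main} also holds for the implementation in Section~\ref{sec:fast}. If $m\le n/2$, that implementation is within $8/n$ of \textsc{SliceIt} in mean square, and otherwise the bound is trivial.

\subsection{Minimax rates under edits and under privacy}

Let $\Pmix(T)$ be the class of stationary ergodic finite-state chains with $\Tmix\le T$.

\begin{theorem}\label{thm:minimax}
For all integers $n,T\ge1$ and $m\ge0$, and all $\varepsilon>0$,
\begin{subequations}
\begin{align}
\inf_{\Mhat}\ \sup_{\PP\in\Pmix(T)}\MSE_m(\Mhat;\PP)&\asymp\Big(\frac Tn+\frac{m^2}{n^2}\Big)\wedge1,\label{eq:mm-edit}\\
\inf_{\Mhat\ \varepsilon\text{-private}}\ \sup_{\PP\in\Pmix(T)}\MSE_0(\Mhat;\PP)&\asymp\Big(\frac Tn+\frac{1}{n^2\varepsilon^2}\Big)\wedge1.\label{eq:mm-priv}
\end{align}
\end{subequations}
The lower bound in~\eqref{eq:mm-edit} holds even if only substitutions are allowed.
\end{theorem}

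In both rates, the second term is free of $T$. This answers our question: for Markov chains, dependence does not amplify the cost of errors or of privacy. The rate~\eqref{eq:mm-priv} is attained by adding Laplace noise to \textsc{SliceIt}.\footnote{The privacy claim is for the exact estimator, not for Algorithm~\ref{alg}. For a private polynomial-time version, replace the expectation defining $F_\rho$ by an average over $n(J+1)$ complete cut patterns drawn independently of the data. The substitution bound in Section~\ref{sec:pf-stable} holds for each pattern.}

\section{Estimating missing mass in second-order chains}\label{sec:second}

The leave-a-window-out principle needs only mixing, whereas Proposition~\ref{prop:mean} uses the Markov property itself. We now show that no better argument can remove this difference. Call a stationary process a \emph{second-order chain} if its consecutive pairs form a Markov chain. Its mixing time is that of the pair chain, and its missing mass is defined through its one-symbol marginal.

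\begin{theorem}\label{thm:second}
Let $1024\le T\le n$ and $m\ge1$. There are a first-order chain $\PP$ and a second-order chain $\PP'$, each with mixing time at most $T$, such that every estimator satisfies
\begin{align}\label{eq:second}
\MSE_m(\Mhat;\PP)+\MSE_0(\Mhat;\PP')\ge c\Big(\frac{mT}{n}\wedge1\Big)^2,
\end{align}
even if only substitutions are allowed. For $\varepsilon\in(0,1]$ and the chains corresponding to $m=\lfloor1/\varepsilon\rfloor$, every $\varepsilon$-private estimator satisfies
\[
\MSE_0(\Mhat;\PP)+\MSE_0(\Mhat;\PP')\ge c\Big(\frac{T}{n\varepsilon}\wedge1\Big)^2.
\]
\end{theorem}

Theorem~\ref{thm:second} explains the sensitivity of the earlier estimators. Suppose that an estimator has clean risk at most $c/6$ on both chains for $m=\lceil n/T\rceil$, and that one substitution moves it by at most $\lambda$. Then~\eqref{eq:second} gives $c/2+2\lambda^2m^2\ge c$, so $\lambda\gtrsim T/n$. In particular, \textsc{SliceIt} has constant error on some second-order chains once $T$ is large. One must choose between robustness to edits and robustness to longer memory.

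The error scale $mT/n$ is attained up to a logarithm, at least in mean absolute error. On a second-order chain, \textsc{WingIt} with $\tau\asymp T\log n$ has mean absolute error $O(\sqrt{\tau/n})$ \citep[Proposition~2]{nmp25}, and $m$ substitutions add at most $4m\tau/n$ \citep[Lemma~2]{pmt}.

Finally, the obstruction is specific to single symbols. The pairs of a second-order chain form a first-order chain, and one edit to the sequence causes at most two edits to its sequence of pairs. By Theorem~\ref{thm:risk}, the missing mass of \emph{pairs} can still be estimated at the rate $T/n+m^2/n^2$.

\section{Proofs}\label{sec:proofs}

Two technical lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Preliminaries}

We use three known facts about a stationary ergodic chain.

First, let $\bar d(t):=\max_{x,y}\|P^t(x,\cdot)-P^t(y,\cdot)\|_{\mathsf{TV}}$. This function is nonincreasing and submultiplicative, it dominates $\max_x\|P^t(x,\cdot)-\pi\|_{\mathsf{TV}}$, and $\bar d(\Tmix)\le1/2$ \citep[Chapter~4]{lp}. Therefore
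\begin{align}\label{eq:dbar}
\sum_{t\ge1}\bar d(t)\le2\Tmix.
\end{align}
Second, suppose that changing one coordinate changes $f:\mathcal{X}^n\to\mathbb{R}$ by at most $\lambda$. Then \citep[Corollary~2.10 and Remark~2.11]{paulin}
\begin{align}\label{eq:paulin}
\Pr\{|f(X^n)-\EE f(X^n)|\ge t\}\le2\exp\Big(-\frac{ct^2}{\lambda^2n\Tmix}\Big)\quad\text{for all }t\ge0.
\end{align}
Third, by \citet[Corollary~1]{skorski},
\begin{align}\label{eq:var}
\operatorname{var}(M_\pi(X^n))\le C\,\Tmix/n.
\end{align}

\subsection{Proof of Proposition~\ref{prop:mean}}

Fix a state $x$ and an integer $N\ge1$. Let $\alpha(t)$ be the probability that the first visit to $x$ is at time $t$. For the chain started at $x$, let $f(r)$ be the probability that the first return takes $r$ steps, and let $\bar f(r)$ be the probability of no return within $r$ steps. By the Markov property, $X^n$ visits $x$ exactly $N$ times, first at time $t$ and then after successive delays $r_1,\ldots,r_{N-1}$, with probability
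\[
\alpha(t)\,\bar f\Big(n-t-\sum_ir_i\Big)\prod_if(r_i).
\]
Given these times, visits $i$ and $i+1$ share a piece with probability $(1-\rho)^{r_i}$, independently over $i$.

Let $\mathcal{C}\subseteq[N-1]$ be the set of $i$ for which these two visits lie in different pieces. For a fixed set $A\subseteq[N-1]$, the probability that $N_x(X^n)=N$ and $\mathcal{C}=A$ is
\[
\sum_{\substack{t,r_1,\ldots,r_{N-1}\ge1\\ t+\sum_ir_i\le n}}\alpha(t)\,\bar f\Big(n-t-\sum_ir_i\Big)\prod_{i\in A}f(r_i)\big(1-(1-\rho)^{r_i}\big)\prod_{i\notin A}f(r_i)(1-\rho)^{r_i}.
\]
Permuting the summation variables $r_i$ shows that this depends on $A$ only through $|A|$.

The nonzero entries of $G_x$, read from left to right, form a composition of $N$. Sets $\mathcal{C}$ of size $K-1$ correspond bijectively to compositions with $K$ parts. Hence, given that $x$ occurs $N$ times in $K$ pieces, its composition is uniformly distributed. By Lemma~\ref{lem:score}(b), the conditional mean of $\phi(G_x)$ is $N\cdot\ind{K=1}$. Averaging over $(N,K)$ and summing over $x$ proves the claim. \qed

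\subsection{Proof of Theorem~\ref{thm:stable}}\label{sec:pf-stable}

We first show that one edit changes $F_\rho$ by at most $9$, whatever the value of $\rho$.

\paragraph{Substitutions:} Use the same cuts for both sequences. One count falls by one and another rises by one. By Lemma~\ref{lem:score}(a), the total score changes by at most $6$.

\paragraph{Insertions and deletions:} By symmetry, suppose that $z'$ is obtained by inserting a letter into $z$. Cut $z'$ at random and then erase the new letter. This changes the total score by at most $3$ and leaves a partition of $z$. If the letter was inserted at an end, this partition has the correct law for $z$, and we are done.

Otherwise, one gap of $z$ has become two gaps of $z'$, with cut indicators $\xi$ and $\xi'$. The induced partition cuts that gap when $\max\{\xi,\xi'\}=1$. A partition with the correct law is obtained by using $\xi$ alone. The two differ only if $\xi=0$ and $\xi'=1$, which has probability at most $\rho$.

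Let $L$ be the number of letters of $z$ between this gap and the preceding cut, or the start of $z$ if there is none. When the partitions differ, one is obtained from the other by moving these $L$ letters into the next piece. This changes the count vectors by $2L$ in total $\ell_1$ norm, and so changes the total score by at most $6L$. Moreover, $L$ is independent of $(\xi,\xi')$ and $\EE L\le1/\rho$. Thus
\[
|F_\rho(z)-F_\rho(z')|\le3+\rho\cdot\frac6\rho=9.
\]

\paragraph{Combining scales:} Now let $z,z'$ be arbitrary, with $d=\ded(z,z')$. By~\eqref{eq:nonexp}, we have $|S(z)-S(z')|\le9d$. The lengths differ by at most $d$, so the numerators $a,a'$ in Eq.~\eqref{eq:sliceit} also satisfy $|a-a'|\le9d$. Finally,
\[
\Msl(z)-\Msl(z')=\frac{a-a'}{|z|}+\Msl(z')\cdot\frac{|z'|-|z|}{|z|},
\]
which is at most $10d/|z|$ in absolute value. \qed

\subsection{Proof of Theorem~\ref{thm:risk}}

Write $T=\Tmix$ and $\mu=n\,\EE M_\pi(X^n)$. The following lemma controls the bias at each scale, and is proved in Section~\ref{sec:pf-bias}.

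\begin{lemma}\label{lem:bias}
For every $\rho\in(0,1]$, we have $|\EE F_\rho(X^n)-\mu|\le2/\rho+4n\rho T$.
\end{lemma}

Evaluate $F^{(j)}$, $I_j$ and $S_j$ on the clean sequence $X^n$. Let $j_*$ be the least integer with $4^{j_*}\ge4nT$, so that $j_*\ge1$ and $4^{j_*}<16nT$. For $j\ge j_*$, Lemma~\ref{lem:bias} gives $|\EE F^{(j)}-\mu|\le3\cdot2^j$. Put $Z_j:=F^{(j)}-\EE F^{(j)}$. Since $I_j$ has radius $4\cdot2^j$,
\[
\operatorname{dist}(\mu,I_j)\le D_j:=\max\{|Z_j|-2^j,\,0\}\qquad\text{for }j\ge j_*.
\]
The point $S_{j_*}$ lies in $I_{j_*}$, so $|S_{j_*}-\mu|\le8\cdot2^{j_*}+D_{j_*}$. A projection onto $I_j$ either does not increase the distance to $\mu$, or lands on the point of $I_j$ closest to $\mu$. Hence $|S_j-\mu|\le\max\{|S_{j-1}-\mu|,D_j\}$ for $j>j_*$, and
\begin{align}\label{eq:chain}
|S(X^n)-\mu|\le8\cdot2^{j_*}+\sup_{j\ge j_*}D_j.
\end{align}

A substitution changes $F^{(j)}$ by at most $6$, so integrating~\eqref{eq:paulin} gives $\EE Z_j^4\lesssim(nT)^2$. Since $D_j^2\le Z_j^4/4^j$,
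\[
\EE\sup_{j\ge j_*}D_j^2\lesssim\sum_{j\ge j_*}\frac{(nT)^2}{4^j}\lesssim nT.
\]
Together with~\eqref{eq:chain}, this yields $\EE(S(X^n)-\mu)^2\lesssim nT$. Clipping to $[0,n]$ cannot increase the distance to $\mu$, so
\[
\EE\big(\Msl(X^n)-\EE M_\pi(X^n)\big)^2\lesssim T/n.
\]
By~\eqref{eq:var}, it follows that $\MSE_0(\Msl;\PP)\lesssim T/n$. Theorem~\ref{thm:stable} then gives
\[
\MSE_m(\Msl;\PP)\le2\,\MSE_0(\Msl;\PP)+200\,m^2/n^2.
\]
The risk is also at most $1$, because the estimator and the estimand lie in $[0,1]$. \qed

\subsubsection{Proof of Lemma~\ref{lem:bias}}\label{sec:pf-bias}

By Proposition~\ref{prop:mean}, we may replace $F_\rho$ by $W_\rho$. The rest adapts the bias calculation of \citet{pmt} to random windows.

Extend the stationary chain and the independent cuts to all integer times. Let $\mathcal{B}_i=\{i-s_i+1,\ldots,i+t_i-1\}$ be the piece containing $i$. Here $s_i$ and $t_i$ are geometric on $\{1,2,\ldots\}$ with parameter $\rho$. Let $\mathcal{O}_i:=\{X_j:j\in[n]\setminus\mathcal{B}_i\}$, and let $Y\sim\pi$ be independent of everything else. Then $\EE W_\rho(X^n)-\mu=U_1+U_2$, where
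\begin{align*}
U_1&:=\sum_{i=1}^n\big(\Pr\{X_i\notin\mathcal{O}_i\}-\Pr\{Y\notin\mathcal{O}_i\}\big),\\
U_2&:=\sum_{i=1}^n\big(\Pr\{Y\notin\mathcal{O}_i\}-\Pr\{Y\notin\{X_1,\ldots,X_n\}\}\big).
\end{align*}

\paragraph{Bounding $U_1$:} Condition on $s_i=s$ and $t_i=t$. Consider the following three laws on triples $(x,y,w)$:
\[
\pi_xP^s(x,y)P^t(y,w),\qquad \pi_x\pi_yP^t(y,w),\qquad \pi_x\pi_yP^{s+t}(x,w).
\]
The first is the law of $(X_{i-s},X_i,X_{i+t})$, and the last is that of $(X_{i-s},Y,X_{i+t})$. The first two are within $\bar d(s)$ in total variation. The last two are within $\bar d(t)$, since $P^{s+t}(x,\cdot)$ is a mixture of rows of $P^t$.

By the Markov property, the chain outside $\mathcal{B}_i$ has the same conditional law given either triple. So the $i$-th summand is at most $\EE[\bar d(s_i)+\bar d(t_i)]$ in absolute value. Each value of $s_i$ or $t_i$ has probability at most $\rho$, and~\eqref{eq:dbar} gives $|U_1|\le4n\rho T$.

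\paragraph{Bounding $U_2$:} This is the expected number of $i\in[n]$ such that $Y$ occurs in $X^n$, but only within $\mathcal{B}_i$. Every such $i$ lies in the piece containing the first occurrence of $Y$ in $X^n$. The cuts are independent of $(X^n,Y)$, so that piece has expected length at most $2/\rho$. Thus $0\le U_2\le2/\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

\paragraph{Upper bounds:} Theorem~\ref{thm:risk} gives the upper bound in~\eqref{eq:mm-edit}. For~\eqref{eq:mm-priv}, add Laplace noise of scale $10/(n\varepsilon)$ to $\Msl$ and clip to $[0,1]$. By Theorem~\ref{thm:stable}, this is $\varepsilon$-private \citep{dmns}. The noise adds at most $200/(n\varepsilon)^2$ to the risk.

\medskip
For the lower bounds we use the two-point argument of Lemma~\ref{lem:twopoint}, with the notation $\Delta$ and $H$ defined there. Given $\delta\in(0,1/4]$, let $k=\lceil2n/\delta\rceil$. Let $\pi$ spread mass $1/4+\delta$ uniformly over $[k]$, and let $\pi'$ spread mass $1/4$ uniformly over $[k]$. Each puts its remaining mass on the state $0$. Let $\PP$ and $\PP'$ be the corresponding sticky chains~\eqref{eq:sticky}, with a common value of $p$. Whenever both trajectories start at $0$,
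\begin{align}\label{eq:gap}
\Delta\ge(1/4+\delta)(1-n/k)-1/4\ge\delta/2.
\end{align}

\paragraph{The cost of dependence:} Take $p=1\wedge(2/T)$ and $\delta=\frac1{12}(1\wedge\sqrt{T/n})$. Both chains belong to $\Pmix(T)$, since $(1-p)^T\le e^{-2}$. The chain rule and joint convexity of relative entropy give, for trajectories of length $n$,
\[
\mathsf{KL}(\PP\,\|\,\PP')\le(1+np)\,\mathsf{KL}(\pi\,\|\,\pi')\le(1+np)\,\chi^2(\pi\,\|\,\pi')\le\Big(1+\frac{2n}T\Big)\frac{16\delta^2}3\le\frac19.
\]
By Pinsker's inequality, the trajectories can be coupled to coincide with probability at least $3/4$. They then coincide and start at $0$ with probability at least $1/2$. Lemma~\ref{lem:twopoint} with $m=0$, together with~\eqref{eq:gap}, shows that every estimator has clean risk $\gtrsim(T/n)\wedge1$ on one of the chains.

\paragraph{The cost of edits and of privacy:} For $m\ge1$, take $p=1$ and $\delta=\frac14(1\wedge\frac mn)$. The sequences are now i.i.d., and we couple them maximally in each coordinate. Their expected Hamming distance is $n\delta\le m/4$, so $\Pr\{H>m\}\le1/4$. Both start at $0$ with probability $3/4-\delta\ge1/2$. Hence $\EE[\Delta^2\ind{H\le m}]\ge\delta^2/16$.

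Lemma~\ref{lem:twopoint}(a) now gives the second term of~\eqref{eq:mm-edit}. If $\varepsilon\le1$, Lemma~\ref{lem:twopoint}(b) with $m=\lfloor1/\varepsilon\rfloor$ gives the second term of~\eqref{eq:mm-priv}. If $\varepsilon>1$, that term is smaller than $T/n$. Taking the larger of the two lower bounds completes the proof in each case. \qed

\subsection{Proof of Theorem~\ref{thm:second}}

Set
\[
\ell=\lfloor T/4\rfloor\ge256,\qquad \nu=n/\ell\ge4,\qquad k=\lceil12\nu\rceil\le13\nu,\qquad q=\frac12\wedge\frac{m}{8\nu}.
\]

\paragraph{The two chains:} The chain $X\sim\PP$ lives on $[k]\cup\{\mathsf{L},\ast,\mathsf{R}\}$. It moves deterministically from $\mathsf{L}$ to $\ast$ to $\mathsf{R}$, and from $\mathsf{R}$ to a uniform element of $[k]$. From a state in $[k]$ it moves to $\mathsf{L}$ with probability $1/\ell$, and otherwise it stays where it is. Each of the three special states has stationary mass $1/(\ell+3)$, and each element of $[k]$ has mass $w:=\ell/((\ell+3)k)$.

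Obtain $X'\sim\PP'$ by replacing each $\ast$, independently with probability $q$, by a uniform element of $[k]$. Its marginal $\pi'$ is obtained from $\pi$ by moving mass $q/(\ell+3)$ from $\ast$ and spreading it evenly over $[k]$. The hidden state $X_i$ equals $\ast$ if $X'_{i-1}=\mathsf{L}$, and equals $X'_i$ otherwise. Thus the last two symbols of $X'$ determine the law of the next one, and $X'$ is a second-order chain.

\paragraph{Mixing times:} Start two copies of $X$ anywhere. With probability at least $1-6/\ell$, neither leaves $[k]$ during the first three steps, and then both are in $[k]$ at time $3$. From then on, use the same coins for leaving $[k]$. Except with probability $e^{-3}$, the copies reach $\mathsf{L}$ together within $3\ell$ more steps. After that we move them together and use the same replacements, so the corresponding pairs of $X'$ agree one step later. Since $3\ell+4\le T$ and $6/\ell+e^{-3}\le1/4$, both mixing times are at most $T$.

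\paragraph{The gap in missing mass:} Let $N$ be the number of copies of $\ast$ in $X^n$. Let $H$ be the number that are replaced, which is the Hamming distance between the trajectories. Let $D\le H$ be the number of elements of $[k]$ that occur in $X'^n$ but not in $X^n$.

Consider $\Delta=M_\pi(X^n)-M_{\pi'}(X'^n)$. The states in $[k]$ contribute at least $wD-q/\ell$. The states $\mathsf{L}$ and $\mathsf{R}$ contribute zero. The state $\ast$ contributes at least $-\ind{H=N\ge1}/\ell$, and $\Pr\{H=N\ge1\}\le q$. Therefore
\begin{align}\label{eq:Delta}
\EE[\Delta\,\ind{H\le m}]\ge w\,\EE[D\,\ind{H\le m}]-2q/\ell.
\end{align}

We have $\EE N=n/(\ell+3)$. A visit to $\ast$ must follow a visit to $\mathsf{L}$, and every transition into $\mathsf{L}$ has probability at most $1/\ell$. So $\Pr\{X_j=\ast\mid X_i=\ast\}\le1/\ell$ for $j>i$, which gives
\[
\EE[N(N-1)]\le2\nu\,\EE N\qquad\text{and}\qquad\EE N^2\le3\nu\,\EE N.
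\]
The sequence $X^n$ contains at most $N+1$ distinct elements of $[k]$, since consecutive runs are separated by a $\ast$. Given $X^n$, each $\ast$ is therefore replaced by a symbol occurring nowhere else in $X'^n$ with probability at least $q(1-2N/k)$. It follows that
\[
\EE D\ge q\,\EE N\,(1-6\nu/k)\ge q\,\EE N/2.
\]
On the other hand,
\[
\EE[D\,\ind{H>m}]\le\frac{\EE[H(H-1)]}m=\frac{q^2\,\EE[N(N-1)]}m\le\frac{q\,\EE N}4.
\]
Also $w\,\EE N=(\frac{\ell}{\ell+3})^2\frac\nu k\ge\frac1{16}$. Substituting these bounds into~\eqref{eq:Delta} yields
\[
\EE[\Delta\,\ind{H\le m}]\ge\frac q{64}-\frac q{128}=\frac q{128}.
\]
By Jensen's inequality, $\EE[\Delta^2\ind{H\le m}]\ge(q/128)^2$. Since $q\gtrsim(mT/n)\wedge1$, both claims follow from Lemma~\ref{lem:twopoint}. \qed

\section{Discussion}

For a Markov chain, the cost of dependence and the cost of errors in missing mass estimation add. For a second-order chain, the errors are amplified by the mixing time. The reason is that a first-order chain forgets how it arrived at a state, so all bursts at that state have the same size distribution. An estimator can use this constraint to discount a stray visit. With one more symbol of memory, frequent stray visits can be a real feature of the source.

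Several questions remain. We have not tried to optimize constants, and we have not tested \textsc{SliceIt} on data. We do not know the optimal sensitivity, as a function of $\zeta$, for estimating the mass of the symbols seen at most $\zeta$ times. Finally, natural text is neither first-order Markov nor a worst-case second-order chain. It would be useful to find a measure of departure from the Markov property that interpolates between Theorems~\ref{thm:risk} and~\ref{thm:second}.

\begin{thebibliography}{99}\small
\bibitem[Acharya et al.(2018a)]{aksz} J.~Acharya, G.~Kamath, Z.~Sun and H.~Zhang. INSPECTRE: Privately estimating the unseen. \emph{ICML}, 2018.
\bibitem[Acharya et al.(2018b)]{asz} J.~Acharya, Z.~Sun and H.~Zhang. Differentially private testing of identity and closeness of discrete distributions. \emph{NeurIPS}, 2018.
\bibitem[Chandra et al.(2022)]{ctr} P.~Chandra, A.~Thangaraj and N.~Rajaraman. Missing mass estimation from sticky channels. \emph{ISIT}, 2022.
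\bibitem[Chien et al.(2020)]{cmn} E.~Chien, O.~Milenkovic and A.~Nedich. Support estimation with sampling artifacts and errors. arXiv:2006.07999, 2020.
\bibitem[Diaconis and Freedman(1980)]{df} P.~Diaconis and D.~Freedman. De Finetti's theorem for Markov chains. \emph{Annals of Probability}, 8, 1980.
\bibitem[Dwork et al.(2006)]{dmns} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem[Farnoud et al.(2012)]{fsm} F.~Farnoud, N.~P.~Santhanam and O.~Milenkovic. Alternating Markov chains for distribution estimation in the presence of errors. arXiv:1202.0925, 2012.
\bibitem[Goldenshluger and Nemirovski(1997)]{gn} A.~Goldenshluger and A.~Nemirovski. On spatially adaptive estimation of nonparametric regression. \emph{Mathematical Methods of Statistics}, 6, 1997.
\bibitem[Good(1953)]{good} I.~J.~Good. The population frequencies of species and the estimation of population parameters. \emph{Biometrika}, 40, 1953.
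\bibitem[Gupta et al.(2026)]{ggu} D.~Gupta, C.~Guzm\'an and E.~Ullah. Differentially private learning of Markov chains: Near-optimal sample complexity for item and user level privacy. arXiv:2610.19335, 2026.
\bibitem[Lepski(1990)]{lepski} O.~V.~Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications}, 35, 1990.
\bibitem[Levin and Peres(2017)]{lp} D.~A.~Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}, second edition. AMS, 2017.
\bibitem[McAllester and Schapire(2000)]{ms} D.~McAllester and R.~Schapire. On the convergence rate of Good--Turing estimators. \emph{COLT}, 2000.
\bibitem[Nakul et al.(2025)]{nmp25} M.~Nakul, V.~Muthukumar and A.~Pananjady. Estimating stationary mass, frequency by frequency. arXiv:2503.12808, 2025.
\bibitem[Nakul et al.(2026)]{nmp26} M.~Nakul, V.~Muthukumar and A.~Pananjady. Next-token functional estimation. arXiv:2609.19529, 2026.
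\bibitem[Pananjady et al.(2024)]{pmt} A.~Pananjady, V.~Muthukumar and A.~Thangaraj. Just Wing It: Near-optimal estimation of missing mass in a Markovian sequence. \emph{JMLR}, 2024. arXiv:2404.05819.
\bibitem[Paulin(2015)]{paulin} D.~Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electronic Journal of Probability}, 20, 2015.
\bibitem[Politis and Romano(1994)]{pr} D.~N.~Politis and J.~P.~Romano. The stationary bootstrap. \emph{Journal of the American Statistical Association}, 89, 1994.
\bibitem[R\'enyi(1953)]{renyi} A.~R\'enyi. On the theory of order statistics. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 4, 1953.
\bibitem[Skorski(2026)]{skorski} M.~Skorski. Leave-window-out: Optimal variance and estimation rates for Markovian missing mass. arXiv:2612.00443, 2026.
\end{thebibliography}

\appendix
\section{Technical lemmas}\label{app:lemmas}

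\subsection{Proof of Lemma~\ref{lem:score}}

\paragraph{Part (a):} It suffices to raise one entry of $g$ from $u$ to $u+1$. This raises $k:=K_u(g)$ by one and leaves every other level unchanged. The score therefore changes by $A+B$, where
\begin{align*}
A&=h(a,k+1)-h(a,k),&a&:=K_{u-1}(g)\ge k+1,\\
B&=h(k+1,b)-h(k,b),&b&:=K_{u+1}(g)\le k,
\end{align*}
and we set $A=0$ if $u=0$.

If $a=1$, then $A=0$. If $a\ge2$, the values $h(a,0),\ldots,h(a,a)$ are an initial segment of $0,-1,-\frac2{a-1},0,0,\ldots$, and the fourth value is present only when $a\ge3$. Hence $|A|\le1$.

If $k=0$, then $B=1$. If $k=1$, then $B\in\{-1,-2\}$. If $k\ge2$, then $B=0$ unless $b=2$, in which case $B=\frac2{k-1}-\frac2k\in(0,1]$. Hence $|B|\le2$, and $|A+B|\le3$.

\paragraph{Part (b):} A single entry $N$ gives $K_u=1$ exactly when $u<N$, so $\phi(N)=N$.

Now fix $K\ge2$ and $\theta\in(0,1)$. Let $G=(G_1,\ldots,G_K)$ have independent entries with $\Pr\{G_i>u\}=\theta^u$ for $u=0,1,\ldots$. Write $K_u=K_u(G)$. Then $K_0=K$, and given $K_u=k$, the variable $K_{u+1}$ is $\operatorname{Bin}(k,\theta)$. Let $v(k):=\ind{k=1}/(1-\theta)$. We claim that
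\begin{align}\label{eq:telescope}
\EE[h(K_u,K_{u+1})\mid K_u=k]=v(k)-\EE[v(K_{u+1})\mid K_u=k].
\end{align}
Both sides equal $0$ when $k=0$, and both equal $1$ when $k=1$. For $k\ge2$, the left side is
\[
-k\theta(1-\theta)^{k-1}-\frac2{k-1}\binom k2\theta^2(1-\theta)^{k-2}=-k\theta(1-\theta)^{k-2},
\]
and the right side is $-k\theta(1-\theta)^{k-1}/(1-\theta)$. This proves~\eqref{eq:telescope}.

Take expectations in~\eqref{eq:telescope} and sum over $u$. The interchange is valid because $\sum_u|h(K_u,K_{u+1})|\le2\|G\|_1$ is integrable. The sum telescopes and $\EE v(K_u)\to0$, so $\EE\phi(G)=v(K)=0$.

Let $\sigma_N$ be the sum of $\phi$ over the compositions of $N$ into $K$ parts. Each such composition has probability $(1-\theta)^K\theta^{N-K}$. We have thus shown that the convergent power series $\sum_{N\ge K}\sigma_N\theta^{N-K}$ vanishes on $(0,1)$. All of its coefficients are therefore zero. \qed

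\subsection{A two-point lemma for random estimands}

\begin{lemma}\label{lem:twopoint}
Let $(X^n,X'^n)$ be a coupling of trajectories from stationary processes $\PP$ and $\PP'$ with marginals $\pi$ and $\pi'$. Let $H$ be their Hamming distance, and let $\Delta:=M_\pi(X^n)-M_{\pi'}(X'^n)$. Fix an integer $m\ge0$.

\noindent(a) Even if only substitutions are allowed, every estimator satisfies
\[
\MSE_m(\Mhat;\PP)+\MSE_0(\Mhat;\PP')\ge\tfrac12\,\EE[\Delta^2\ind{H\le m}].
\]
(b) Every $\varepsilon$-private estimator satisfies
\[
\MSE_0(\Mhat;\PP)+\MSE_0(\Mhat;\PP')\ge\tfrac12\,e^{-\varepsilon m}\,\EE[\Delta^2\ind{H\le m}].
\]
\end{lemma}

\begin{proof}
Pointwise,
\[
\tfrac12\Delta^2\le\big(\Mhat(X'^n)-M_\pi(X^n)\big)^2+\big(\Mhat(X'^n)-M_{\pi'}(X'^n)\big)^2.
\]
Multiply by $\ind{H\le m}$ and take expectations. The second term contributes at most $\MSE_0(\Mhat;\PP')$. When $H\le m$, the sequence $X'^n$ is an admissible corruption of $X^n$, so the first term contributes at most $\MSE_m(\Mhat;\PP)$. This proves (a).

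For (b), condition on the two trajectories. When $H\le m$, applying the definition of privacy $H$ times shows that the law of $\Mhat(X'^n)$ is at most $e^{\varepsilon m}$ times the law of $\Mhat(X^n)$. So the first term contributes at most $e^{\varepsilon m}\,\MSE_0(\Mhat;\PP)$.
\end{proof}

\end{document}
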